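# WIDE NETWORKS OF LEARNING AUTOMATA REACH THE GLOBAL OPTIMUM WITHOUT INITIAL BIAS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The three layer network of learning automata of Thathachar and Phansalkar is analyzed under the unmodified reward-inaction algorithm, with uniform initial probabilities and a fixed learning parameter $b$. The weight sets are finite and symmetric, and each of the $N$ AND units has its own $\lceil\log_{4/3}N\rceil$ hyperplane units. Suppose that $N$ exceeds a polynomial in $1/b$ determined by the weight sets. It is shown that, for every pattern distribution, the expected probability of misclassification comes within $O(b)$ of its global minimum over all networks with these weight sets. Refining the weight sets gives universal Bayes consistency. On Hölder classes of exponent at most one, the number of samples is optimal up to logarithmic factors among all procedures which observe only the reward. The usual ODE approximation misses this behaviour: in an example, letting $b\to0$ at any fixed width $N\ge2$ gives error $1/3$, while letting the width grow first gives error $0$.

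## 1. Introduction

A classical pattern classifier has a layer of hyperplanes, a layer of AND units and a final OR unit. Thathachar and Phansalkar [18] built this network out of Learning Automata (LA). Each automaton sees only its own action and one broadcast bit, which tells whether the network was right. Their aim was to minimize the probability of misclassification with no assumption on the class distributions. Their analysis, through an ordinary differential equation (ODE), is local, and their simulations start with probabilities biased towards the known optimal actions.

The ODE theory for general automata games is also local [15]. Global results were later obtained by changing the algorithm: the automata are parameterized, and a random perturbation is added so that the algorithm approximates a Langevin equation [17]. Tsetlin machines also learn conjunctions with automata, and convergence is known for basic Boolean operators [8], but their feedback uses the label and the values of the literals. Global convergence theorems for wide neural networks [3,14] concern gradient training from random initial weights. To our knowledge, no global result is available for the original network and algorithm.

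Such a result is proved here. A sufficiently wide network, connected as described below, needs neither an initial bias nor an added perturbation.

Let the pattern vector be $x=(x_1,\dots,x_m)^t$, with $x_m=1$. A first layer unit is a team of $m$ LA, which choose the components of a weight vector

$$w\in W=S_1\times\dots\times S_m. \tag{1.1}$$

The sets $S_j\subset\mathbb R$ are finite, $S_j=-S_j$, and $0\notin S_m$. The output $y(w,x)$ is $1$ if $w^tx>0$ and $0$ if $w^tx<0$. When $w^tx=0$, it is $1$ exactly if $w_m>0$. Thus

$$y(-w,x)=1-y(w,x). \tag{1.2}$$

There are $N\ge2$ second layer units. As permitted in [18], each is connected to only some first layer units. Unit $V_i$ has its own inputs $U_{i1},\dots,U_{i\ell}$, where

$$\ell=\lceil\log_{4/3}N\rceil,\qquad\text{so that}\qquad 3/4<N(3/4)^\ell\le1. \tag{1.3}$$

For each $j$, an automaton of $V_i$ chooses $z_{ij}\in\{0,1\}$. The output of $V_i$ is the AND of the outputs of those $U_{ij}$ for which $z_{ij}=1$, an empty AND being $1$. The network outputs the OR of the $V_i$. This is the scaling of the tribes function of Ben-Or and Linial [2].

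Two patterns lie in the same *cell* if every $w\in W$ gives them the same output. Assume that there are at least two cells. Define

$$\delta=\min_{c\ne c'}\frac{|\{w:\ y(w,c)=1,\ y(w,c')=0\}|}{|W|},\qquad D=\max(m+1,\ 1/\delta), \tag{1.4}$$

where $c,c'$ range over cells. By (1.2), $\delta\ge1/|W|$. These constants depend only on the weight sets.

Labelled patterns, with classes $0$ and $1$, arrive independently from an arbitrary unknown distribution. Let $K$ be the number of cells of positive probability, and put

$$P_e^*=\sum_c\min\big(\Pr\{x\in c,\text{ class }0\},\ \Pr\{x\in c,\text{ class }1\}\big). \tag{1.5}$$

Every network with weights in $W$ is constant on cells. By (1.2), every union of cells is realized by a large enough network. Hence $P_e^*$ is the global minimum of the probability of misclassification over networks of all sizes.

Section 2 shows that the algorithm attains expected error at most $P_e^*+500Kb$ when $N\ge(D/b)^{C_0D}$, where $C_0$ is an absolute constant. Consistency and the bounds on the number of samples are then derived. Section 3 gives the example in which the two limits disagree, and Section 4 concludes.

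## 2. ALGORITHM AND ANALYSIS

Let $p(k)$ be the collection of all action probability vectors at instant $k$. Initially every vector is uniform. The automata draw their actions independently, giving a profile $a(k)$. The reward $r(k)$ is $1$ if the current pattern is classified correctly, and $0$ otherwise. The $L_{RI}$ algorithm is

$$p(k+1)=\begin{cases}p(k)^{a(k)}&\text{if }r(k)=1,\\ p(k)&\text{if }r(k)=0,\end{cases}\qquad p^a=(1-b)p+b\,\mathbf 1_a. \tag{2.1}$$

Here $\mathbf 1_a$ consists of the unit vectors of the actions in $a$. Let $F(a)$ be the probability of correct classification under $a$. Put

$$f(p)=E_pF,\qquad P_e(k)=1-f(p(k)).$$

For a cell $c$, define

$$s_c=\Pr\{x\in c,\text{ class }1\}-\Pr\{x\in c,\text{ class }0\},\qquad u_c=|s_c|.$$

**Theorem 2.1:** There is an absolute constant $C_0$ with the following property. Let $0<b\le1/500$ and $N\ge(D/b)^{C_0D}$. Then the network of Section 1, started from uniform probabilities, satisfies

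$$E\,P_e(k)\le P_e^*+500Kb\qquad\text{for all }k\ge400\,b^{-2}\log^2(\ell/b), \tag{2.2}$$

for every distribution of labelled patterns. Further, $P_e(k)$ converges w.p.1 to a limit $P_e(\infty)$, and

$$\Pr\{P_e(\infty)=P_e^*\}\ge1-500Kb/u_{\min}, \tag{2.3}$$

where $u_{\min}$ is the smallest nonzero $u_c$. (If all $u_c$ vanish, every profile is optimal.)

Comment: In a wide network, an AND unit at first has almost no effect on the reward. Its automata drift at random, and some of them settle. By the time the unit matters, it is confined to a single cell. The cells then learn almost independently, and each faces a problem with only two payoff values. Lemmas 2.2 to 2.4 establish the confinement, and Lemma 2.5 gives the speed of learning.

Let $H_c(a)$ be the network output on cell $c$. Put $G_c=H_c$ if $s_c\ge0$ and $G_c=1-H_c$ otherwise, and let $g_c(p)=E_pG_c$. Then

$$F=1-P_e^*-\sum_cu_c(1-G_c),\qquad \sum_cu_c\le1. \tag{2.4}$$

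Call $(a,a')$ a *$\rho$-pair under $p$* if $a$ has law $p$ and each coordinate of $a'$, independently, is copied from $a$ with probability $\rho$ and is otherwise drawn afresh from $p$. Such a pair is exchangeable. If $G=\sum_SG_S$ is the orthogonal decomposition of a function over sets $S$ of automata, then [13, Chapter 8]

$$E[G(a)G'(a')]=\sum_S\rho^{|S|}E_p[G_SG'_S]. \tag{2.5}$$

Write $\Gamma(G,G')$ for the covariance of $G(a)$ and $G'(a')$ when $\rho=b$.

Two independent draws of a coordinate from $p^a$ are both copies of $a$ with probability $b^2$. This gives the following rule.

$$\text{Averaged over }a\sim p,\text{ a }\rho\text{-pair under }p^a\text{ is a }\rho'\text{-pair under }p,\quad 1-\rho'=(1-\rho)(1-b^2). \tag{2.6}$$

Below, $\Delta$ denotes the increment in one step of (2.1).

**Lemma 2.1:** If $g(p)=E_pG$, then

$$E[\Delta g\mid p]=\Gamma(F,G),\qquad E[(\Delta g)^2\mid p]\le b\,\Gamma(G,G). \tag{2.7}$$

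The process $f(p(k))$ is a submartingale whose martingale part has second moment at most $b$. It converges w.p.1 to one of the values of $F$.

Proof: The mean increment is $E_p[F(a)(g(p^a)-g(p))]$, and $g(p^a)=E[G(a')\mid a]$ for a $b$-pair. This gives the identity. The second moment is at most

$$\operatorname{Var}g(p^a)=\sum_{S\ne\emptyset}b^{2|S|}E_pG_S^2\le b\,\Gamma(G,G).$$

Take $G=F$. The drift is nonnegative and $\sum_kE\,\Gamma(F,F)\le1$, which bounds the martingale part. The bounded submartingale converges. The network is finite, so $\Gamma(F,F)$ is at least a positive constant times $\operatorname{Var}_pF$. Thus $\operatorname{Var}_{p(k)}F\to0$ w.p.1, and the limit is a value of $F$. ∎

Comment: The monotonicity of the expected payoff goes back to Narendra and Wheeler [12]. Comparing drift with variance to bound a probability of wrong fixation is classical in population genetics [9].

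The $m$ automata of $U_{ij}$, together with the automaton choosing $z_{ij}$, will be called a *branch*. A setting $(w,z)$ of a branch *passes* cell $c$ if $z=0$ or $y(w,c)=1$. Otherwise it *stops* $c$. A uniformly chosen setting passes each cell with probability $3/4$. Unit $V_i$ outputs $1$ on $c$ exactly when all its branches pass $c$.

A branch is *forced* if it starts from uniform probabilities and follows (2.1) with a prescribed, nonrandom reward sequence. Its automata are then independent, their probability vectors are martingales, and its setting at each instant is uniformly distributed.

**Lemma 2.2:** Consider a forced branch at an instant $k$ preceded by $t$ rewards equal to $1$. Given $p(k)$, let $(a,a')$ be a $\rho$-pair under $p(k)$. Then

$$\Pr\{a\text{ passes }c,\ a'\text{ passes }c'\}\le\tfrac34-\tfrac18(1-\rho)(1-b^2)^t\qquad\text{for all }c,c', \tag{2.8a}$$

$$\Pr\{a\text{ passes }c,\ a'\text{ passes }c'\}\le\tfrac34-\tfrac14\delta\qquad\text{for }c\ne c'. \tag{2.8b}$$

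Proof: By (2.6), $(a,a')$ is a $\rho'$-pair under the uniform law, with $1-\rho'=(1-\rho)(1-b^2)^t$. The event $\{z=0,\ z'=1,\ y(w',c')=0\}$ has probability $(1-\rho')/8$. On it, $a$ passes $c$ and $a'$ stops $c'$. This gives (2.8a).

Let $h,h'$ be the indicators of passing $c,c'$, and put $h_\pm=(h\pm h')/2$. By (2.5),

$$E[h(a)h'(a')]=E[h_+(a)h_+(a')]-E[h_-(a)h_-(a')]\le Eh_+^2=\tfrac34-\tfrac14\Pr\{h\ne h'\}.$$

For $c\ne c'$, (1.4) gives $\Pr\{h\ne h'\}\ge\delta$. ∎

Fix an integer $J\ge4$ and put $\varepsilon=1/(J-1)$. A branch is *frozen at* a setting if it chooses that setting with probability at least $1-\varepsilon$. It stays frozen there as long as it keeps choosing that setting. Define

$$\kappa=\frac1{4e^{16}(m+1)J^{2b}}. \tag{2.9}$$

**Lemma 2.3:** Let $b\le1/500$. If a forced branch has been rewarded $t$ times and $(1-b^2)^t\le\kappa$, it is frozen with probability at least $1/2$. Given that it is frozen, the setting is uniformly distributed.

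Proof: The last assertion follows by permuting the actions of each automaton.

Consider one automaton. Let $\phi_j(p)$ be the probability that $j$ independent draws from $p$ agree. Among $j$ draws from $p^a$, a Binomial$(j,b)$ number $B$ are copies of $a$. Therefore

$$E\,\phi_j(p^a)=E\,\phi_{j-(B-1)_+}(p).$$

Let $J_t$ be the Markov chain with transitions $j\to j-(B-1)_+$ and $J_0=J$. By iteration, after $t$ rewards, $J$ draws disagree with probability at most $\Pr\{J_t>1\}$.

Put $\zeta=(1-b^2)^{-1}$. Let $t_1$ and $t_2$ be the first times at which $J_t\le2/b$ and $J_t\le2$, respectively. From a state $j>2/b$, the next state has mean at most $j-bj+1\le(1-b/2)j$. Also $(1-b/2)^{2b}\le1-b^2$. By Jensen's inequality, $\zeta^tJ_t^{2b}$ is a supermartingale up to $t_1$. Thus $E\zeta^{t_1}\le J^{2b}$.

The chain is nonincreasing, and leaves state $j$ with probability $\lambda_j=\Pr\{B\ge2\}$. For $3\le j\le2/b$,

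$$\lambda_j\ge\lambda_3\ge2b^2,\qquad \lambda_j\ge\binom j2b^2(1-b)^{2/b}\ge\binom j2\frac{b^2}8.$$

The mean of $\zeta$ raised to the holding time at such a state is

$$\frac{\lambda_j}{\lambda_j-b^2}\le1+\frac{2b^2}{\lambda_j}\le\exp\Big(16\Big/\binom j2\Big).$$

Since $\sum_{j\ge3}1/\binom j2=1$, it follows that $E\zeta^{t_2}\le e^{16}J^{2b}$. As $\lambda_2=b^2$,

$$\Pr\{J_t>1\}\le E\zeta^{t_2-t}\le e^{16}J^{2b}(1-b^2)^t\le\frac1{4(m+1)}.$$

Hence $J$ draws of the whole setting disagree with probability at most $1/4$. If the branch is not frozen, they agree with conditional probability at most $(1-\varepsilon)^{J-1}<1/2$. The lemma follows. ∎

Comment: The chain $J_t$ counts ancestors in a coalescent with multiple mergers, of the kind studied in [6]. It matters that $\kappa$ depends on $J$ only through $J^{2b}$. A branch has a good chance of being frozen very firmly at a time when it also has an appreciable chance of being undecided.

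Now return to the actual network. Let $A_{ic}(a)$ be the output of $V_i$ on $c$, and let $\pi_{ic}=E_pA_{ic}$. For $c\ne c'$ and a $b$-pair $(a,a')$ under $p$, define the *interference*

$$X_{cc'}(p)=\sum_{i=1}^NX_i(p),\qquad X_i(p)=E[A_{ic}(a)A_{ic'}(a')]+\pi_{ic}\pi_{ic'}. \tag{2.10}$$

It is symmetric in $c,c'$. If $(Y_i,Y'_i)$ are independent pairs of $\{0,1\}$ valued variables, telescoping a difference of products gives

$$\Big|\operatorname{Cov}\Big(\prod_i(1-Y_i),\prod_i(1-Y_i')\Big)\Big|\le\sum_i\big(E[Y_iY'_i]+EY_i\,EY'_i\big). \tag{2.11}$$

Since $1-H_c=\prod_i(1-A_{ic})$, this implies

$$|\Gamma(G_c,G_{c'})|\le X_{cc'}. \tag{2.12}$$

Until the end of the proof of Theorem 2.1, set

$$T=\big\lceil b^{-2}\log((m+1)\ell/b)\big\rceil,\qquad n=\lceil128\,T\log(1/b)\rceil,\qquad J=8n^4+1. \tag{2.13}$$

**Lemma 2.4:** Under the hypotheses of Theorem 2.1, with $C_0$ large enough, $n\le400b^{-2}\log^2(\ell/b)$, and for all $c\ne c'$,

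$$\sum_{k<n}E\,X_{cc'}(p(k))\le b. \tag{2.14}$$

Proof: *Step 1: The parameters.* In this step $C$ denotes absolute constants. Put $\Lambda=\log(\ell/b)$. The hypothesis gives $\ell\ge C_0D\log(D/b)$. Hence $\ell\ge m+1$ and $\ell\ge C_1D\Lambda$, where $C_1$ can be made as large as desired by the choice of $C_0$. It follows that $T\le3\Lambda/b^2$ and $n\le400\Lambda^2/b^2$.

Next, $n^{8b}\log n\le C\Lambda$. Indeed, if $\Lambda\le1/b$, then $n\le400b^{-4}$, so $n^{8b}\le C$ and $\log n\le C\Lambda$. If $\Lambda>1/b$, then $n\le400\Lambda^4$, and the claim follows from $32b<1/2$.

Let $\gamma=\min(\delta,\kappa)$. By (2.9), $1/\gamma\le CDn^{8b}$. For $C_1$ large enough, $\gamma\ell\ge12\log(8n^4)$, and therefore

$$(3/4-\gamma/16)^\ell\le(3/4)^\ell e^{-\gamma\ell/12}\le\varepsilon/N. \tag{2.15}$$

*Step 2: Comparison with forced branches.* Generate each action from its own independent uniform random variable. Fix $i$. Let $\mathcal O$ consist of all the labelled patterns and the uniform variables of all automata outside the branches of $V_i$. Say that $V_i$ *fires* at $k$ if it outputs $1$ on the pattern presented at $k$.

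Let $R^\emptyset$ be the reward sequence obtained by running the network with $V_i$ deleted. Let $R^j$ be obtained in the same way, except that the network output is set to $1$ at instant $j$. These sequences are functions of $\mathcal O$.

If $V_i$ does not fire before $k$, induction on time shows that the actual rewards before $k$ agree with $R^\emptyset$. If its only firing before $k$ is at $j$, they agree with $R^j$. In either case, the states and actions of its branches up to and including instant $k$ coincide with those of copies driven by that sequence and the same uniform variables. Given $\mathcal O$, these copies are $\ell$ independent forced branches.

*Step 3: At most one firing.* Fix $k<n$. On the event that $V_i$ has fired at most once before $k$, its state is that of one of $k+1\le n$ forced copies. Apply (2.8b) to each copy, with $\rho=b$ and with $\rho=0$. By (2.15), the contribution of this event to $EX_i(p(k))$ is at most $2n\varepsilon/N$.

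*Step 4: A second firing without a lock.* Say that a branch *locks* $V_i$ if, at the second firing of $V_i$, it is frozen at a setting which stops $c$ or $c'$, and it chooses that setting.

Fix $k_1<k_2<n$, and condition on $\mathcal O$. Let $c_1,c_2$ be the cells presented at these instants. If the first two firings occur at $k_1,k_2$ and there is no lock, then every branch forced by $R^{k_1}$ passes $c_1$ at $k_1$, passes $c_2$ at $k_2$, and fails the locking condition at $k_2$. We bound the probability of this for one branch. Let $t$ be the number of ones in $R^{k_1}$ before $k_2$.

Suppose $(1-b^2)^t\le\kappa$. At least one of $c,c'$ differs from $c_2$. A fraction at least $\delta/2$ of all settings stop that cell and pass $c_2$. By Lemma 2.3, the branch passes $c_2$ and meets the locking condition with probability at least $(1/2)(\delta/2)(1-\varepsilon)\ge\delta/8$. The required probability is thus at most $3/4-\delta/8$.

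Suppose instead that $(1-b^2)^t>\kappa$. Given the state at $k_1$, the settings chosen at $k_1$ and $k_2$ form a $\rho$-pair with $\rho\in\{0,b\}$. This holds because forced automata are independent and their probability vectors are martingales. At most $t$ rewards precede $k_1$, so (2.8a) bounds the required probability by $3/4-\kappa/16$.

Multiply over the branches, use (2.15), and sum over $k_1,k_2$. A second firing before $n$ without a lock has probability at most $n^2\varepsilon/(2N)$. Since $X_i\le2$, it contributes at most $n^2\varepsilon/N$ to $EX_i(p(k))$.

*Step 5: A second firing with a lock.* Comparison with $R^\emptyset$ shows that $V_i$ fires at all before $n$ with probability at most $n(3/4)^\ell\le n/N$. Suppose it is locked before $k$, and select one locking branch. Given the history through the second firing, this branch departs from its setting before $k$ with probability at most $n\varepsilon$. If it does not depart, then $\min(\pi_{ic},\pi_{ic'})\le\varepsilon$ at instant $k$, and so $X_i\le2\varepsilon$. This case contributes at most $(n/N)(2n\varepsilon+2\varepsilon)$.

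Adding Steps 3 to 5 gives $EX_i(p(k))\le8n^2\varepsilon/N$. The sum in (2.14) is therefore at most $8n^3\varepsilon=1/n\le b$. ∎

The next lemma uses the noise stability of $G_c$, in the sense of [1], to build a Lyapunov function.

**Lemma 2.5:** For each cell $c$ there is a function $\Phi_c(p)\in[0,1]$ such that $1-g_c\le\Phi_c\le2(1-g_c)$ and

$$E[\Delta\Phi_c\mid p]\le-\frac{f\,g_c(1-g_c)}T+\frac bT+4\sum_{c'\ne c}u_{c'}X_{cc'}. \tag{2.16}$$

Proof: Put $\rho_t=1-(1-b^2)^t$. With $(a',a'')$ a $\rho_t$-pair under $p$, define

$$\Psi_t(p)=1-E[G_c(a')G_c(a'')],\qquad \Phi_c=\frac1T\sum_{t=0}^{T-1}\Psi_t.$$

By exchangeability,

$$\Psi_t=1-g_c+\Pr\{H_c(a')=1,\ H_c(a'')=0\}.$$

The last probability is at most $1-g_c$, which gives the stated bounds. It equals $g_c(1-g_c)$ at $t=0$.

If $H_c(a')=1$, consider the first AND unit which outputs $1$ on $c$. For $H_c(a'')=0$, one of the $(m+1)\ell$ automata in its branches must be redrawn. At $t=T$ this has probability at most $(m+1)\ell(1-b^2)^T\le b$. Thus

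$$\Psi_T-\Psi_0\le b-g_c(1-g_c).$$

By (2.6), $E_p\Psi_t(p^a)=\Psi_{t+1}(p)$. Using (2.4),

$$E[\Delta\Phi_c\mid p]=f\,\frac{\Psi_T-\Psi_0}T+\sum_{c'}u_{c'}\operatorname{Cov}_p\big(G_{c'}(a),\Phi_c(p^a)\big). \tag{2.17}$$

Consider the term $c'=c$. Fix $x\in c$. The output $H_c$ is nondecreasing in each product $w_jx_j$ and nonincreasing in each $z_{ij}$. The actions of each automaton can therefore be ordered so that $G_c$ is nondecreasing in every coordinate. Each coordinate of a pair under $p^a$ is either a copy of that of $a$ or a draw independent of $a$, and this choice is independent of $a$. Hence $\Psi_t(p^a)$ is nonincreasing in $a$. The Harris inequality [7] says that nondecreasing functions of independent variables have nonnegative covariance. So this term is at most zero.

Consider a term $c'\ne c$. Draw $a$ from $p$, and then a $\rho_t$-pair $(a',a'')$ under $p^a$. Both $(a,a')$ and $(a,a'')$ are $b$-pairs under $p$, and the triples belonging to different AND units are independent. With $Z=1-H_c$, the product $G_c(a')G_c(a'')$ is either

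$$Z(a')Z(a'')\qquad\text{or}\qquad1-Z(a')-Z(a'')+Z(a')Z(a'').$$

By (2.11), the covariance of $G_{c'}(a)$ with $Z(a')$ or $Z(a'')$ has absolute value at most $X_{cc'}$. For $Z(a')Z(a'')$, take $Y_i'=\max(A_{ic}(a'),A_{ic}(a''))$ in (2.11) to get the bound $2X_{cc'}$. The covariance in (2.17) is thus at most $4X_{cc'}$. ∎

**Proof of Theorem 2.1:** By (1.3), the initial probability of output $0$ on any pattern is $(1-(3/4)^\ell)^N\in[1/4,1/2]$. So initially $f\ge1/4$ and $g_c\ge1/4$ for all $c$.

Fix $c$ with $u_c>0$. By Lemma 2.1, (2.4) and (2.12), the change in $g_c$ up to any instant $k\le n$ is the sum of three parts:

- the nondecreasing process $u_c\sum\Gamma(G_c,G_c)$;
- a sum of cross terms, whose total variation up to $n$ has mean at most $b$, by Lemma 2.4;
- a martingale $M(k)$, with $M(0)=0$.

Taking expectations gives $u_cE\sum_{k<n}\Gamma(G_c,G_c)\le3/4+b\le1$. Then (2.7) gives $EM(n)^2\le b/u_c$.

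Let $\tau$ be the first instant at which $f<1/8$ or $g_c<1/8$. For $g_c$ to fall below $1/8$, either the martingale or the sum of cross terms must fall below $-1/16$. Doob's and Markov's inequalities, with Lemma 2.1 for $f$, give

$$\Pr\{\tau\le n\}\le256b/u_c+16b+64b. \tag{2.18}$$

Before $\tau$, $fg_c(1-g_c)\ge\Phi_c/128$. Put $v_k=E[\Phi_c(p(k));\ \tau>k]$. By Lemma 2.5,

$$v_{k+1}\le\Big(1-\frac1{128T}\Big)v_k+\frac bT+4\sum_{c'\ne c}u_{c'}EX_{cc'}(p(k)).$$

Lemma 2.4 and (2.13) now give $v_n\le b+128b+4b$. Together with (2.18),

$$u_c\,E[1-g_c(p(n))]\le256b+213b\,u_c.$$

Summing over the cells with $u_c>0$ yields $EP_e(n)-P_e^*\le256Kb+213b\le500Kb$. By Lemma 2.1, $EP_e(k)$ is nonincreasing. This proves (2.2).

By the same lemma, $P_e(\infty)$ exists and is the error of some profile. By (2.4), $P_e(\infty)-P_e^*$ is either zero or at least $u_{\min}$. Markov's inequality gives (2.3). ∎

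The weight sets can now be refined so as to approach the Bayes classifier. Let $d=m-1$, identify a pattern with its first $d$ coordinates, and put $\eta(x)=\Pr\{\text{class }1\mid x\}$. For positive integers $L$ and $R$, take

$$S_1=\dots=S_d=\{-1,1\},\qquad S_m=\{\pm(i-\tfrac12)/L:\ 1\le i\le RL\}. \tag{2.19}$$

**Theorem 2.2:** Use the weight sets (2.19), the least $N$ allowed by Theorem 2.1, and uniform initial probabilities.

(a) Let $R=L\to\infty$. There are choices $b_L$ and $k_L$, independent of the distribution, such that $EP_e(k_L)$ tends to the Bayes error for every distribution on $\mathbb R^d\times\{0,1\}$.

(b) Let $R=d$ and $0<\beta\le1$. Suppose the patterns lie in $[0,1]^d$ and $|\eta(x)-\eta(x')|\le\|x-x'\|_1^\beta$. With $L$ and $b$ depending only on $k,d,\beta$, the expected error after $k$ samples exceeds the Bayes error by

$$O\Big(\big(\log^2k/k\big)^{\beta/(2\beta+2d)}\Big). \tag{2.20}$$

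The implied constant depends only on $d$ and $\beta$.

Proof: Suppose $\|x-x'\|_1>1/L$. Some sign vector $v$ has $|v^t(x-x')|>1/L$. If both points have norm at most $R$, or if one has norm at most $R-1$, an element of $S_m$ lies strictly between $-v^tx$ and $-v^tx'$. The points then lie in different cells.

For any function $\bar\eta$ which is constant on cells, $P_e^*$ exceeds the Bayes error by at most $2E|\eta-\bar\eta|$. This is the plug-in inequality [5, Theorem 2.2].

For (a), approximate $\eta$ in mean by a bounded uniformly continuous function. For large $L$, the cells meeting any fixed bounded set have diameter at most $1/L$. Hence $P_e^*$ tends to the Bayes error. Choose $b_L\le1/500$ so that its product with the total number of cells tends to zero, and choose $k_L$ as in (2.2).

For (b), $P_e^*$ is within $2L^{-\beta}$ of the Bayes error. There are $O(L)$ hyperplanes in $\mathbb R^d$, so $K=O(L^d)$ and $D=O(L)$. Take $b=L^{-d-\beta}/500$. Then $\ell=O(L\log L)$, and (2.2) gives excess error $O(L^{-\beta})$ after $O(L^{2d+2\beta}\log^2L)$ samples. Solving for $L$ gives (2.20). ∎

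The automata never observe a pattern or a label. Accordingly, call a procedure *reward-only* if at each instant it chooses a classifier and learns only whether that classifier was correct on a fresh sample. It may be centralized and randomized, and may have unlimited memory.

**Theorem 2.3:** Fix $K$ distinct patterns and $0<\theta\le\min(1/4,\ K/(7\sqrt k))$. For every reward-only procedure using $k$ samples, there is a distribution, uniform on these patterns and with $\eta=1/2\pm\theta$, for which the expected error of the final classifier exceeds the Bayes error by at least $\theta/2$.

Proof: Choose the $K$ signs independently and uniformly. Every classifier has reward probability in $[1/4,3/4]$. Reversing one sign changes this probability by $2\theta/K$. By the chain rule, the Kullback-Leibler divergence between the two laws of the history is at most $k(2\theta/K)^2(16/3)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. So each pattern receives the wrong label with average probability at least $1/4$, and each wrong label costs $2\theta/K$. ∎

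Comment: This is the standard hypercube argument for linear bandits [4,16]. It is included to measure the upper bounds.

- For fixed weight sets, take $b$ of order $\log k/\sqrt k$ and the least admissible $N$. Theorem 2.1 gives excess error $O(K\log k/\sqrt k)$. Placing one pattern in each of $K$ cells in Theorem 2.3 gives the lower bound $\min(1,K/\sqrt k)/14$.
- For the class in Theorem 2.2(b), take a grid of $L^d$ points with spacing $1/L$, where $L=\lceil(2\sqrt k)^{1/(d+\beta)}\rceil$, and put $\theta=L^{-\beta}/4$. Every choice of signs satisfies the Hölder condition on the grid, and so extends to the cube. The lower bound is of order $k^{-\beta/(2\beta+2d)}$.

Both upper bounds are thus minimax optimal among reward-only procedures, up to logarithmic factors.

## 3. AN EXAMPLE

This section shows, by proof rather than simulation, that the width must grow as $b$ decreases.

Let $m=3$ and $S_1=S_2=S_3=\{-1,1\}$. The four corners $(\pm1,\pm1,1)^t$ belong to class $1$ and have probability $1/6$ each. The centre $(0,0,1)^t$ belongs to class $0$ and has probability $1/3$. The five patterns lie in different cells, so $P_e^*=0$. By (2.3), for each $b\le1/500$ and all sufficiently large $N$,

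$$\Pr\{P_e(\infty)=0\}\ge1-15000\,b. \tag{3.1}$$

**Theorem 3.1:** In this example, for every fixed $N\ge2$ and uniform initial probabilities,

$$\lim_{b\to0}\Pr\{P_e(\infty)=1/3\}=1. \tag{3.2}$$

Proof: Put $q_{ij}=\Pr\{z_{ij}=1\}$. For a weight automaton $\alpha$, let $p_\alpha$ be the probability of $+1$. Let $o_{ijc}$ be the probability that $U_{ij}$ outputs $0$ on $c$. Then $\pi_{ic}=\prod_j(1-q_{ij}o_{ijc})$. Define

$$B_{ijc}=\prod_{i'\ne i}(1-\pi_{i'c})\prod_{j'\ne j}(1-q_{ij'}o_{ij'c}).$$

For $\alpha$ in $U_{ij}$,

$$\frac{\partial f}{\partial q_{ij}}=-\sum_cs_cB_{ijc}\,o_{ijc},\qquad\frac{\partial f}{\partial p_\alpha}=-q_{ij}\sum_cs_cB_{ijc}\frac{\partial o_{ijc}}{\partial p_\alpha}. \tag{3.3}$$

By Lemma 2.1, each coordinate $\xi$ has drift $b\,\xi(1-\xi)\,\partial f/\partial\xi$. As $b\to0$, the process on the time scale $kb$ converges in probability, uniformly on bounded intervals, to the solution of $\dot\xi=\xi(1-\xi)\,\partial f/\partial\xi$ [10], [18, Theorem 2.1].

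*The ODE.* Suppose all $p_\alpha=1/2$ and all $q_{ij}$ have a common value in $(0,1)$. Then $o_{ijc}=1/2$, and the $B_{ijc}$ have a common positive value. The derivatives of $f$ for the first two weights cancel among the corners. For the third weight, $\partial o_{ijc}/\partial p_\alpha$ is $-1/2$ at a corner and $-1$ at the centre. These also cancel, since $4\cdot\frac16\cdot\frac12=\frac13$. Finally, $\sum_cs_c=1/3$ gives $\partial f/\partial q_{ij}<0$. So the solution keeps $p_\alpha=1/2$, while $Q=\sum_{ij}q_{ij}$ tends to zero.

*Estimates near the limit.* Let $\mathcal U$ be the region where $Q<\omega$ and all $|p_\alpha-1/2|<\omega$. Here $\omega>0$ is small and depends only on $N$. In $\mathcal U$,

$$o_{ijc}=\tfrac12+O(\omega),\qquad 1-\pi_{ic}=\big(\tfrac12+O(\omega)\big)\sum_jq_{ij}.$$

Thus $B_{ijc}=(1+O(\omega))B_{ij}$, where $B_{ij}$ is the value at the centre and the constants may depend on $N$. For small $\omega$, (3.3) gives $\partial f/\partial q_{ij}\le-B_{ij}/12$ and $|\partial f/\partial p_\alpha|\le2q_{ij}B_{ij}$. Consequently,

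$$E[\Delta q_{ij}\mid p]\le0,\qquad\big|E[\Delta p_\alpha\mid p]\big|\le-12\,E[\Delta q_{ij}\mid p]. \tag{3.4}$$

Write $q=q_{ij}$. With probability at least $1-\omega$, a given other AND unit includes no input and so outputs $1$. Hence the reward probability given $z_{ij}=1$ is at least $1/2$. So $\Delta q=b(1-q)\ge b/2$ with probability at least $q/2$. The identity

$$\Delta\sqrt q=\frac{\Delta q}{2\sqrt q}-\frac{(\Delta q)^2}{2\sqrt q\,(\sqrt{q+\Delta q}+\sqrt q)^2}$$

now gives

$$E[\Delta\sqrt q\mid p]\le-\frac{b^2\sqrt q}{64(q+b)}. \tag{3.5}$$

The right side is at most $-b^2/128$ when $q\ge b^2$.

*Trapping.* Fix $0<\nu<\omega$. By the ODE approximation, with probability tending to one as $b\to0$, the algorithm reaches a state with $Q\le\nu$ and all $|p_\alpha-1/2|\le\omega/2$. Restart time there. Let $\sigma$ be the first instant at which the state is outside $\mathcal U$ or all $q_{ij}<b^2$.

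Summing (3.5) over $i,j$ gives $b^2E\sigma\le128N\ell\sqrt\nu$. By (3.4), $\Pr\{Q(\sigma)\ge\omega\}\le\nu/\omega$. Up to $\sigma$, the accumulated drift of each $p_\alpha$ has mean absolute value at most $12\nu$. Its martingale part has second moment at most $b^2E\sigma$. The probability of being outside $\mathcal U$ at $\sigma$ therefore tends to zero with $\nu$, uniformly in $b$.

Otherwise $Q(\sigma)\le N\ell b^2$. At any step in which all $z_{ij}=0$, the network outputs $1$, and $Q$ is multiplied by $1-b$ with probability $2/3$. The probability that any $z_{ij}=1$ is ever chosen from $\sigma$ onwards is thus at most

$$Q(\sigma)\sum_{k\ge0}(1-2b/3)^k\le\tfrac32N\ell b.$$

If none is chosen, then $Q\to0$ and $P_e(\infty)=1/3$ w.p.1. Letting $b\to0$ and then $\nu\to0$ proves (3.2). ∎

Comment: By (3.1) and (3.2),

$$\lim_{b\to0}\ \limsup_{N\to\infty}EP_e(\infty)=0,\qquad\lim_{N\to\infty}\ \lim_{b\to0}EP_e(\infty)=\tfrac13.$$

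In the ODE, the AND units remain identical for ever. The sampling fluctuations which it discards are what distribute these units among the cells.

## 4. CONCLUSIONS

With symmetric weight sets and separate first layer units for each AND unit, a sufficiently wide three layer network of $L_{RI}$ automata comes within $O(b)$ of the global optimum in expected error. This holds for every pattern distribution, and the initial probabilities carry no information about the solution. On the classes considered, decentralized updating costs at most logarithmic factors compared with any procedure that receives the same feedback.

The price is size. The width $(D/b)^{C_0D}$ is polynomial in $1/b$ for fixed weight sets, but it is $\exp(O(L\log L))$ at resolution $1/L$ in Theorem 2.2(b). The results therefore establish convergence and sample efficiency, and do not give a computationally efficient design. The proof also uses the fact that different AND units share no automata. The fully connected network is not covered.
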